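# Integrality Gaps of Flow-Cover Inequalities for Capacitated Lot-Sizing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flow-cover inequalities give single-item lot-sizing with time-dependent capacities an LP relaxation with integrality gap 2, as Carnes & Shmoys proved with a primal-dual algorithm. We show that this guarantee extends neither to backlogging nor to several items, even when the costs are linear, with time-dependent rates. The gap is at least 25/12 for one item with backlogging, at least 32/15 for three items without backlogging, and at least 9/4 for many items with backlogging. We also show that the gap is at most 4 whenever the holding and backlogging costs are monotone. This yields a (4+ε)-approximation algorithm for multi-item lot-sizing with time-dependent capacities and monotone costs, improving on the guarantee of 10 due to Li.

## 1 Introduction

Flow-cover inequalities have led to a performance guarantee of 2 for two incomparable lot-sizing problems. Carnes & Shmoys [3] obtained it for a single item with time-dependent capacities, and Levi, Lodi & Sviridenko [7] obtained it for many items with a constant capacity. According to [3], Sharma & Williamson showed that the inequalities behind the first result also yield the second. It is therefore natural to expect these inequalities to give a factor of 2 for the common generalization. We show that they do not, and that the factor of 2 is also lost for a single item once demand may be served late. We then prove that a factor of 4 holds in all of these settings.

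The *integrality gap* of a relaxation is the supremum, over all instances, of the ratio between the integer and fractional optima. An algorithm that certifies its solution with a feasible dual solution, as a primal-dual algorithm does, cannot have a guarantee below this gap. The inequalities of [3] generalize those of Carr, Fleischer, Leung & Phillips [4] for the minimum knapsack problem, from which they inherit a lower bound of 2. Li [8] used a weaker form of them to obtain a 10-approximation algorithm for many items with time-dependent capacities and monotone holding costs. To our knowledge, 2 and 10 were the best bounds on the gap for that problem, and 10 was the best approximation guarantee. For metric facility location, Kolliopoulos & Moysoglou [6] showed that a different family of flow-cover inequalities leaves an unbounded gap.

Our bounds are the last three rows of the following table. Capacities and cost rates may depend on time throughout.

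| Items | Backlogging | Lower bound | Upper bound |
|---|---|---|---|
| one | no | 2 | 2 [3] |
| one | yes | 25/12 | 4 |
| three or more | no | 32/15 | 4 |
| arbitrarily many | yes | 9/4 | 4 |

The bounds 9/4 and 4 also hold for Li's relaxation without backlogging. We do not determine the exact gap in any of the three new cases. The lower bounds concern these particular relaxations, whose constraints do not depend on the holding costs, and they are not hardness results. Indeed, the single-item problem with backlogging has an FPTAS, due to Van Hoesel & Wagelmans [9].

The inequalities in question are

$$\sum_{s\notin A}\min\{z_s(B),\ u_s(A,B)\,y_s\}\ \ge\ d(A,B),$$

where $A$ is a set of orders and $B$ is a set of demands. Here $y_s$ indicates whether order $s$ is placed, and $z_s(B)$ is the amount it ships to $B$. The quantity $d(A,B)$ is the demand in $B$ that $A$ cannot meet, and $u_s(A,B)$ is the part of it that $s$ could meet.

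To see their weakness, take a demand slightly above 1 and many orders of capacity 1. The LP buys about one of these orders, while an integer solution buys two. Now add a second demand of size 1, which can also use some large orders that are too costly for the first demand to use. An integer solution must buy a large order or a third small one. The inequality for the two demands together, however, credits a large order with serving both, so half of a large order satisfies it. We arrange three such choices in an odd cycle, and the rounding loss of the cycle then comes on top of the factor of 2.

For the upper bound we follow Li in reducing the problem to one of covering intervals. We compare capacities with thresholds, in the spirit of Chakrabarty, Grant & Könemann [5] and Bansal & Pruhs [2]. The orders are examined from largest to smallest, and a stretch without a chosen order is split when it grows too long. A sweep of this kind was used by Asinowski et al. [1] to color points with respect to bottomless rectangles. Ours keeps the endpoints of the stretches uniformly distributed, and uses each order at most once.

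Section 2 introduces the building block for all of our examples and applies it to a single item. Section 3 shows how to combine blocks and treats several items without backlogging, and Section 4 allows both extensions at once. Section 5 proves the upper bound.

## 2 Single-Item Lot-Sizing with Backlogging

In a lot-sizing problem there is a potential order in each period $s\in F=\{1,\dots,T\}$, with capacity $u_s$ and cost $f_s\ge0$. Each demand $j\in J$ has a size $d_j>0$ and a due date $t_j$, and serving one unit of it from order $s$ costs $h_{sj}\ge 0$. In the *single-item problem with backlogging*, each boundary between consecutive periods has a nonnegative holding rate for crossing it forward and a nonnegative backlogging rate for crossing it backward. The cost $h_{sj}$ is the sum of the rates met on the way from $s$ to $t_j$. The standard formulation is

$$\begin{aligned}
\min\ &\sum_s f_sy_s+\sum_{s,j}h_{sj}d_jx_{sj}&&&&\text{(LS-IP)}\\
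\text{s.t. }&\textstyle\sum_s x_{sj}=1&&\forall j&&(1)\\
&\textstyle\sum_j d_jx_{sj}\le u_sy_s&&\forall s&&(2)\\
&0\le x_{sj}\le y_s&&\forall s,j&&(3)\\
&y_s\in\{0,1\}&&\forall s.
\end{aligned}$$

We write $u(A)=\sum_{s\in A}u_s$, and similarly for other vectors. For $A\subseteq F$ and $B\subseteq J$, let $z_s(B)=\sum_{j\in B}d_jx_{sj}$. Let $d(A,B)$ be the least amount of demand in $B$ that remains when only the orders in $A$ are used, and let $u_s(A,B)=d(A,B)-d(A\cup\{s\},B)$. The inequalities of Carnes & Shmoys are

$$\sum_{s\notin A}\min\{z_s(B),\ u_s(A,B)\,y_s\}\ge d(A,B)\qquad\forall A\subseteq F,\ B\subseteq J.\tag{4}$$

Choosing one argument of each minimum gives their linear form in [3]. We let (LS-P) be the LP with the objective above and the constraints (1)–(4) and $0\le y\le1$. The LP in [3] omits (1)–(3), so including them only strengthens our lower bounds.

With backlogging every order can serve every demand, so $d(A,B)=\max\{0,d(B)-u(A)\}$ and $u_s(A,B)=\min\{u_s,d(A,B)\}$. In this case (4) is equivalent to

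$$\sum_{s\notin A}\min\{z_s(B),\ \min\{u_s,E\}\,y_s\}\ge E\qquad\forall A,\ B,\ 0<E\le d(B)-u(A).\tag{5}$$

Only the largest $E$ matters, because the left side is concave in $E$ and vanishes at $E=0$. The inequalities (5) are valid, since in an integer solution the term of $s$ equals $\min\{z_s(B),E\}$, and $\sum_{s\notin A}z_s(B)\ge E$.

Let $n$ be a multiple of 60 and let $K=40n$. A *block* is specified by a tree with root 0 and at most five nodes, each with at most two children. Each node $v$ has

- a demand, also called $v$, of size $K+e_v$, where $e_v\ge0$ and $\sum_ve_v\le5$;
- a *free* order $o_v$, of capacity $K$ and cost 0;
- a set $L_v$ of *large* orders, of capacity $K$, with $1\le|L_v|\le n$.

The block also has $N$ *small* orders of capacity 1, where $4\le N\le2n$. All of these orders are distinct.

The *standard solution* of a block sets $y_s=1$ for free orders and $y_s=1/n$ for all others. Each demand $v$ receives 15 units from every order in $L_v$. The root also receives $1/n$ from every small order, and each other node receives 5 units from the free order of its parent. The rest of demand $v$ comes from $o_v$.

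In all of our examples $L_0$ is a single expensive order. As in the two-item knapsack example of [4], the LP draws on it at negligible cost.

**Lemma 1.** *Suppose that every subtree $U$ containing the root satisfies*

$$e(U)\Big(1-\frac1n\sum_{v\in U}|L_v|\Big)\le\frac{N-4}{n}\,\min\{1,e(U)\}.\tag{6}$$

*Then the standard solution satisfies (1)–(3) and (5).*

*Proof.* The amount that $v$ receives from $o_v$ is at least $K-15n-5\ge15n$ and at most $K+5-15$. Since $o_v$ sends at most 10 units to the children of $v$, it ships at most $K$ in total. A large order ships $15\le K/n$, and a small order ships $1/n$. Every demand has size at least $K$, so (1)–(3) hold.

Fix $A$, $B$ and $E$ as in (5). The term of a free order $s\notin A$ is $\min\{z_s(B),E\}$. We may therefore assume that

$$z_s(B)<E\quad\text{for every free order }s\notin A.\tag{7}$$

If $E\ge15n$, then every term in (5) equals $z_s(B)$, and these terms sum to at least $d(B)-u(A)\ge E$.

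Now let $E<15n$. By (7), $o_v\in A$ for all $v\in B$, and hence

$$0<E\le e(B)-u\big(A\setminus\{o_v:v\in B\}\big)\le5.$$

Thus $A$ contains no other free order, no large order, and at most four small orders. If some $v\in B$ had its parent outside $B$, then the parent's free order would lie outside $A$ and ship at least $5\ge E$ units to $B$, contrary to (7). So $B$ is a subtree containing the root.

Each large order of a node in $B$ now contributes $E/n$ to (5), and each small order outside $A$ contributes $\min\{1,E\}/n$. It remains to show that

$$\frac En\sum_{v\in B}|L_v|+\frac{N-4}{n}\min\{1,E\}-E\ge0.$$

The left side is concave in $E$, vanishes at 0, and is nonnegative at $e(B)$ by (6). □

**Theorem 1.** *For single-item lot-sizing with time-dependent linear holding and backlogging costs, the integrality gap of (LS-P) is at least 25/12, even with only two distinct capacities.*

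*Proof.* We use one block, whose tree is the path $-2,-1,0,1,2$ rooted at 0. It has $N=6n/5+5$ small orders, each of cost 1, and the following data.

| node $v$ | $e_v$ | number of large orders | cost of each |
|---|---|---|---|
| $0$ | $1/n$ | $1$ | $5$ |
| $\pm1$ | $1$ | $n/5$ | $2$ |
| $\pm2$ | $1$ | $n/5$ | $1$ |

Condition (6) is clear for $U=\{0\}$. If $U$ has $k\in\{1,2,3,4\}$ further nodes, it follows from $(k+1/n)(1-k/5)\le6/5+1/n$.

Divide time into five consecutive segments, numbered $-2,\dots,2$. Segment $v$ holds $o_v$, $L_v$ and the due date of demand $v$, and segment 0 also holds the small orders. Crossing a boundary between two segments in the direction of segment 0 costs $5n$ per unit. All other rates are zero. The standard solution ships only within a segment or away from segment 0. It is feasible by Lemma 1, and its cost is

$$\frac Nn+\frac5n+2\Big(\frac25+\frac15\Big)=\frac{12}5+\frac{10}n.$$

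We claim that every integer solution costs at least 5. We may assume that it does not place the order in $L_0$. Let $-a,\dots,b$ be the maximal run of segments around 0 in which no large order is placed. The large orders then cost at least $(2-a)+(2-b)$.

The demand in the run exceeds the capacity of its free orders by $a+b+1/n$. If at most $a+b$ small orders are placed, then $1/n$ units must enter the run, at a cost of at least 5. Otherwise the orders cost at least $(2-a)+(2-b)+(a+b+1)=5$. Letting $n\to\infty$ proves the theorem. □

## 3 Multi-Item Lot-Sizing without Backlogging

In the *multi-item problem* each demand belongs to an item, and each item has its own rates. All items share the capacity and the cost of an order. In this section there is no backlogging, so $x_{sj}=0$ for $s>t_j$, and $d(A,B)$ is computed under the same restriction. The inequalities (4) remain valid by [3, Lemma 1], since the demands in $B$ can be merged into one item.

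Let $B_{<s}$ be the set of demands in $B$ that are due before $s$. The max-flow min-cut theorem gives

$$d(A,B)=\max_{0\le t\le T}\big[d(B_{<t+1})-u(A\cap\{1,\dots,t\})\big].$$

Adding an order $s\notin A$ lowers the terms with $t\ge s$ by $u_s$ and leaves the others unchanged. Hence

$$u_s(A,B)=\min\{u_s,\ d(A,B)-d(A,B_{<s})\}.\tag{8}$$

Since $d(A,B)\ge d(B)-u(A)$, equation (8) and concavity show that (4) still implies (5). Li's relaxation [8] consists of (1), (5) and $0\le x,y\le1$.

We first show that fractional solutions with a common $y$ can be superimposed.

**Lemma 2.** *Partition the demands into sets $J^1,\dots,J^m$, and split the capacities into nonnegative shares $u_s=\sum_iu^i_s$. Suppose that, for each $i$, the restriction of $(x,y)$ to $J^i$ satisfies (1)–(3) and (5) with capacities $u^i$.*

*(a) Then $(x,y)$ satisfies (1)–(3) and (5).*

*(b) Suppose also that the demands in $J^i$ have a common due date $t^i$, that $t^1<\dots<t^m$, and that $u^i_s=0$ for $s>t^i$. Then $(x,y)$ satisfies (4) without backlogging.*

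*Proof.* Constraints (1)–(3) are immediate. Fix $A$ and $B$, and let $D_i=\max\{0,d(B\cap J^i)-u^i(A)\}$. Given $0\le E\le\sum_iD_i$, define $E_i\in[0,D_i]$ by

$$E_1+\dots+E_i=\min\{E,\ D_1+\dots+D_i\}.$$

Apply (5) to $A$, $B\cap J^i$ and $E_i$ whenever $E_i>0$, and sum over $i$. A sum of minima is at most the minimum of the sums, so

$$\sum_{s\notin A}\min\Big\{z_s(B),\ y_s\sum_i\min\{u^i_s,E_i\}\Big\}\ge E.\tag{9}$$

Part (a) follows, because $d(B)-u(A)\le\sum_iD_i$ and the inner sum is at most $\min\{u_s,E\}$.

For (b), each set $B\cap J^i$ can be served from its own share of $A$, leaving $D_i$ unmet. So $d(A,B)\le\sum_iD_i$, and we may take $E=d(A,B)$. Fix $s\notin A$, and let $J^1,\dots,J^k$ be the sets that are due before $s$. The same reasoning gives

$$d(A,B_{<s})\le\min\{E,\ D_1+\dots+D_k\}=E_1+\dots+E_k.$$

Since $u^i_s=0$ for $i\le k$, the inner sum in (9) is at most $\min\{u_s,E-d(A,B_{<s})\}$. By (8), this is $u_s(A,B)$. □

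We apply Lemma 2 to blocks $1,\dots,m$, multiplying the demands and capacities of block $i$ by $\lambda^i$, where $\lambda=1000n^3$. Scaling does not affect Lemma 1. An order that is not free may belong to two blocks. It then has $y_s=1/n$ in both, and its capacity is the sum of its two shares.

Each demand will have a *window*, an interval ending at its due date. Service from inside the window is free, and service from outside costs at least $H$ per unit, for a value $H$ chosen in each construction.

**Lemma 3.** *Consider an integer solution and an interval $I$ in which no placed order belongs to a block later than $i$. Suppose that the demands of block $i$ with windows inside $I$ exceed the block-$i$ shares of the placed orders in $I$ by at least $\lambda^i/n$. Then the solution costs at least $H$.*

*Proof.* An unscaled block has total capacity at most $5K+5nK+2n\le250n^2$. The shares of blocks $1,\dots,i-1$ therefore total at most $500n^2\lambda^{i-1}=\lambda^i/(2n)$. So at least $\lambda^i/(2n)\ge1$ units are served from outside their windows. □

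**Theorem 2.** *For lot-sizing with three items, time-dependent linear holding costs and no backlogging, the integrality gap of (LS-P) is at least 32/15.*

*Proof.* Let $P$, $Q$ and $R$ be disjoint groups of $n/4$ orders, each order of cost 1. We use three blocks, each consisting of a root 0 and a child 1. In every block $e_0=1+1/n$ and $e_1=1$, there are $n+5$ small orders of cost 1, and $L_0$ is a single order of cost 3. The set $L_1$ is

$$P\cup Q\ \text{ in block 1},\qquad Q\cup R\ \text{ in block 2},\qquad P\cup R\ \text{ in block 3}.$$

Condition (6) holds, since both $1+1/n$ and $(2+1/n)/2$ are at most $(N-4)/n=1+1/n$.

Let $Z_i$ consist of $o_0$, $L_0$ and the small orders of block $i$, and let $o^i$ be the free order of its child. Arrange the orders in time as

$$P,\quad Q,\quad o^1,\ Z_1,\quad R,\quad o^2,\ Z_2,\quad o^3,\ Z_3.$$

Both demands of block $i$ are due in the last period of $Z_i$. With $H=8$, we form three items.

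- The three root demands form one item, with holding rate $H$ just before each $Z_i$. Their windows are the intervals $Z_i$.
- The child demands of blocks 1 and 3 form an item with no holding cost. Their windows start with $P$.
- The child demand of block 2 forms an item with holding rate $H$ between $P$ and $Q$. Its window starts with $Q$.

All other rates are zero. The standard solutions ship only within windows. By Lemmas 1 and 2(b), they form a feasible solution to (LS-P) of cost

$$3\cdot\frac{n+8}{n}+\frac34=\frac{15}4+\frac{24}n.$$

Suppose that an integer solution costs less than 8. By Lemma 3 with $I=Z_i$, it places the order in $L_0$ or two small orders of block $i$, and so spends at least 2 in $Z_i$.

If it places no order in the set $L_1$ of block $i$, then Lemma 3 also applies to the window of the child. The two demands there exceed the two free orders by $(2+1/n)\lambda^i$, so the solution spends at least 3 in $Z_i$.

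Now count how many of the groups $P,Q,R$ contain a placed order. If at least two do, the cost is at least $2+6$. If exactly one does, then some block has no placed order in $L_1$, and the cost is at least $1+7$. If none does, the cost is at least 9. Each case is a contradiction, and the theorem follows as $n\to\infty$. □

## 4 Multi-Item Lot-Sizing with Backlogging

When each item has both holding and backlogging rates, we need only part (a) of Lemma 2. The demands of a block may then have different due dates, and its large orders may lie on both sides of its small orders. This lets us nest the blocks, so that the small orders of one block are the large orders of the block inside it.

**Theorem 3.** *For multi-item lot-sizing with time-dependent linear holding and backlogging costs, the integrality gap of (LS-P) is at least 9/4. The same bound holds for Li's relaxation without backlogging.*

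*Proof.* For $i=1,\dots,n+1$, let $P_i$ and $R_i$ be groups of $n/3+3$ orders, each order of cost 1. We use $n$ blocks. Block $i$ has small orders $P_i\cup R_i$. Its root has $e_0=0$ and a single large order of cost 3. The root has a left child with large orders $P_{i+1}$ and a right child with large orders $R_{i+1}$, and $e_v=1+1/n$ for both.

Condition (6) is trivial for $U=\{0\}$. For the other subtrees its left side is at most $\frac23(1+1/n)$, and its right side is $\frac23+\frac2n$.

Let $Z_i$ consist of the free order and the large order of the root of block $i$. Let $o^i_-$ and $o^i_+$ be the free orders of its left and right children. Define sequences of orders by

$$W_1=(P_1,R_1,Z_1),\qquad W_{i+1}=(o^i_-,\ P_{i+1},\ W_i,\ R_{i+1},\ o^i_+,\ Z_{i+1}),$$

where $Z_{n+1}$ is empty. The planning horizon is $W_{n+1}$.

In block $i$, the root has window $W_i$, the left child has window $(o^i_-,P_{i+1},W_i)$, and the right child has window $(W_i,R_{i+1},o^i_+)$. Each demand is its own item, with rate $H=2n$ for entering its window and rate zero elsewhere. The standard solutions ship only within windows, so they use no backlogging. By Lemmas 1 and 2(a), they give a solution that is feasible for both relaxations. Its cost is

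$$(n+1)\Big(\frac23+\frac6n\Big)+3=\frac{2n}3+O(1).$$

Consider an integer solution of cost less than $H$, and let $c_i$ be the amount it spends on $P_i\cup R_i\cup Z_i$. Fix $1\le i\le n$.

- If $c_{i+1}=1$, then one of $P_{i+1}$ and $R_{i+1}$ has no placed order. Lemma 3, applied to the window of the corresponding child, gives $c_i\ge2$.
- If $c_{i+1}=0$, then Lemma 3, applied to the union of the two windows, gives $c_i\ge3$.

Pair each index $i+1\ge2$ for which $c_{i+1}\le1$ with the index $i$. The pairs are disjoint, and each costs at least 3. Every unpaired index other than 1 costs at least 2. Hence the integer optimum is at least $3n/2$, and the ratio tends to at least $9/4$. □

## 5 Multi-Item Lot-Sizing with Monotone Costs

The costs are *monotone* if, for each demand $j$, the cost $h_{sj}$ does not decrease as $s$ moves away from $t_j$ in either direction. Backlogging may be allowed or forbidden. This model contains all of the earlier ones, as well as those of [7] and [8]. Our rounding uses only (5), so it also applies to the relaxation consisting of the flow-cover inequalities alone.

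Let $G$ be a set of orders with lengths $0<p_s<1/2$. Sort $G$ by nonincreasing capacity, and let $G_k$ consist of the first $k$ orders. A *splitting* is a set $S\subseteq G$ together with an offset $\tau_s\in[0,p_s]$ for each $s\in S$. At *stage* $k$, we lay out the orders of $G_k$ in time order as consecutive segments of lengths $p_s$. We then cut each segment $s\in S\cap G_k$ at distance $\tau_s$ from its left end. The splitting is *valid* if, at every stage, every resulting piece of the line has length at most 1.

For an interval $I$ and a threshold $\theta$, the set $C=\{s\in G\cap I:u_s\ge\theta\}$ is a run of consecutive segments at some stage. This run is cut $|S\cap C|$ times, so a valid splitting satisfies

$$|S\cap C|\ge p(C)-1.\tag{10}$$

To construct a splitting, we stretch each length $p$ to $w=1-\sqrt{1-2p}$. Thus $p=w-w^2/2$ and $p<w<1$. Let $\Delta=\{(\ell,r):\ell,r\ge0,\ \ell+r\le1\}$. The next lemma tells us where to cut.

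**Lemma 4.** *Let $(\ell,r)$ be uniform on the part of $\Delta$ where $\ell+w+r>1$. One can draw $\tau\in[0,p]$, $\alpha\ge\tau$ and $\beta\ge p-\tau$ so that*

- *given $\ell$, the variable $\alpha$ is uniform on $[0,\min\{w,1-\ell\}]$;*
- *given $r$, the variable $\beta$ is uniform on $[0,\min\{w,1-r\}]$.*

*Proof.* The slack $\sigma=1-\ell-r$ has the law required of $\alpha$ given $\ell$, and the law required of $\beta$ given $r$. It suffices to choose $\tau$ so that $\sigma$ stochastically dominates $\tau$ given $\ell$, and stochastically dominates $p-\tau$ given $r$. Two conditional quantile couplings then supply $\alpha$ and $\beta$.

Let $\rho$ be the continuous function that is 0 on $[0,p]$, is 1 on $[1-p,1]$, and is linear in between. If $\sigma>p$, set $\tau=p$. Otherwise set $\tau=\sigma$ with probability $\rho(\ell)$, and $\tau=p-\sigma$ with the remaining probability.

First fix $\ell$. If $\ell\ge1-p$, then $\tau=\sigma$. Otherwise $\tau$ and $\sigma$ are both uniform on $[0,p]$ conditional on $\sigma\le p$, and $\tau<\sigma$ when $\sigma>p$. This proves the first domination.

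Now fix $r$ and put $b=1-r$, so that $\ell=b-\sigma$. If $b\le p$, then $\sigma\le p$ and $\rho(\ell)=0$, so $p-\tau=\sigma$. Otherwise $\sigma$ is uniform on $[0,b']$, where $b'=\min\{w,b\}>p$. For $0\le\xi\le p$ we have

$$b'\Pr[p-\tau\le\xi]=(b'-p)+\xi-\int_0^\xi\big[\rho(b-\sigma)-\rho(b-p+\sigma)\big]\,d\sigma.$$

We must show that the integral is at most $b'-p=\min\{b-p,\ w^2/2\}$.

The integrand is at most 1, and it is nonpositive when $\sigma\ge b-p$. So the integral is at most $b-p$. The integrand is also nonpositive when $\sigma\ge p/2$, and $\rho$ has slope at most $1/(1-2p)$. So the integral is at most

$$\int_0^{p/2}\min\Big\{1,\frac{p-2\sigma}{1-2p}\Big\}\,d\sigma=\begin{cases}\dfrac{p^2}{4(1-2p)}&\text{if }p\le1/3,\\[2mm] p-\dfrac14&\text{if }p>1/3.\end{cases}$$

In the first case $1-w\ge1/\sqrt3$, and the value is

$$\frac{w^2}{16}\Big(1+\frac1{1-w}\Big)^2\le\frac{(1+\sqrt3)^2}{16}\,w^2<\frac{w^2}2.$$

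In the second case $w^2/2-(p-1/4)=(w-1/2)^2\ge0$. □

Algorithm 1 works with the layout in which order $s$ has the stretched length $w_s$. At stage $k$ this layout has $k+1$ segment endpoints, which we call *joints*. The algorithm maintains a family of open intervals, called *covers*.

**Algorithm 1: Random Splitting**

```
S ← ∅
start with one joint at 0 and one cover (−ℓ, r), where (ℓ, r) is uniform on Δ
for s ∈ G in order of nonincreasing capacity do
    take the joint where s belongs in time as the origin
    remove the cover (−ℓ, r) that contains this joint
    insert the segment [0, w_s], shifting everything to its right by w_s
    if ℓ + w_s + r ≤ 1 then
        add the cover (−ℓ, w_s + r)
    else
        draw τ_s, α, β as in Lemma 4
        S ← S ∪ {s}
        add the covers (−ℓ, α) and (w_s − β, w_s + r)
```

**Lemma 5.** *Algorithm 1 produces, with probability 1, a valid splitting, and $\Pr[s\in S]=2p_s$ for every $s\in G$.*

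*Proof.* We ignore events of probability zero, and show that three properties hold at every stage.

1. Each joint lies in exactly one cover. Each cover contains a joint and has length at most 1.
2. For each interval $(a,b)$ of length at most 1 that contains a joint, the expected number of covers with endpoints in $da\,db$ is $2\,da\,db$. Equivalently, the distances from any given joint to the two ends of its cover are uniform on $\Delta$.
3. The two ends of segment $s$ lie in different covers exactly when $s\in S$. In that case the left cover reaches at least $\tau_s$ into the segment, and the right cover reaches at least $p_s-\tau_s$ into it.

All three hold initially. Properties 1 and 3 are preserved by construction. The two new covers may overlap inside the new segment, which does no harm.

For property 2, consider an interval that contains a joint after the insertion.

- If it contains neither 0 nor $w_s$, it corresponds to an old interval that missed the origin, and its density is unchanged.
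- If it contains both, it has the form $(-\ell,w_s+r)$ and inherits the density 2 of $(\ell,r)$.
- If it contains only 0, it has the form $(-\ell,\alpha)$ with $\alpha\le\min\{w_s,1-\ell\}$. The second branch is taken with this value of $\ell$ with density $2\min\{w_s,1-\ell\}$. By Lemma 4, $(\ell,\alpha)$ therefore has density 2.
- If it contains only $w_s$, the same argument applies to $(r,\beta)$.

By property 3 and the inequality $p_s\le w_s$, each piece of the original layout is no longer than the corresponding cover. So the splitting is valid. By property 2, $\Pr[s\in S]=1-(1-w_s)^2=2p_s$. □

The next lemma turns (10) into an assignment of the demand.

**Lemma 6.** *Let the costs be monotone, and let $(x,y)\ge0$ satisfy (5). Let $A$ and $S$ be disjoint sets of orders such that*

$$|S\cap C|\ge2y(C)-1\tag{11}$$

*for every set $C=\{s\in I\setminus A:u_s\ge\theta\}$, where $I$ is an interval. Then $A\cup S$ can serve all of the demand with holding and backlogging cost at most twice that of $x$.*

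*Proof.* For each demand $j$, list its permitted periods by nondecreasing $h_{sj}$. By monotonicity this can be done so that the first $k$ periods form an interval $W_{jk}$ for every $k$. Write $x_j(W)=\sum_{s\in W}x_{sj}$, and set

$$\phi_{jk}=\max\{0,\ 1-2x_j(F\setminus W_{jk})\}.$$

Inequality (5) with $A=\emptyset$ and $B=\{j\}$ gives $x_j(F)\ge1$. So $\phi_{jk}$ rises from 0, at $k=0$, to 1. Divide demand $j$ into parts, where part $k$ has size $d_j(\phi_{jk}-\phi_{j,k-1})$ and must be served from $W_{jk}$.

If every part is served in this way, then for each $k\ge0$ the fraction of $j$ served outside $W_{jk}$ is at most $1-\phi_{jk}\le2x_j(F\setminus W_{jk})$. The cost of serving $j$ is a nonnegative combination of these fractions, so it is at most twice the cost under $x$.

By Hall's theorem it remains to show, for each interval $I$, that the parts confined to $I$ have total size at most $u((A\cup S)\cap I)$. Let $B$ be the set of demands with a nonempty part confined to $I$, and let $X=\sum_{s\notin I}z_s(B)$. Those parts have total size at most

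$$\sum_{j\in B}d_j\big(1-2x_j(F\setminus I)\big)=d(B)-2X.$$

Let $E=d(B)-u(A\cap I)$. If $E\le0$ we are done. Otherwise (5), applied to $A\cap I$ and $B$, gives

$$X+\sum_{s\in I\setminus A}\min\{u_s,E\}\,y_s\ge E.\tag{12}$$

Integrating (11) over $\theta\in[0,E]$ and using (12), we obtain

$$u(S\cap I)\ \ge\ 2\sum_{s\in I\setminus A}\min\{u_s,E\}\,y_s-E\ \ge\ E-2X.$$

Adding $u(A\cap I)$ to both sides completes the proof. □

**Theorem 4.** *For multi-item lot-sizing with time-dependent capacities and monotone costs, with or without backlogging, the integrality gap of (LS-P) is at most 4. The same holds for Li's relaxation. For every $\varepsilon>0$, there is a deterministic $(4+\varepsilon)$-approximation algorithm whose running time is polynomial in the input size and $1/\varepsilon$.*

*Proof.* Let $(x,y)\ge0$ satisfy (5). Set $A=\{s:y_s\ge1/4\}$, let $G$ consist of the other orders with $y_s>0$, and set $p_s=2y_s$. By Lemma 5, some valid splitting has $f(S)\le4\sum_{s\in G}f_sy_s$. Hence $f(A\cup S)\le4\sum_sf_sy_s$. Inequality (10) gives (11), so Lemma 6 proves the bound on the gap.

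For the algorithm, let $\delta=\varepsilon/4$ and $q=\lceil T/\delta\rceil$, and set $A=\{s:(1+\delta)y_s\ge1/4\}$. For $s\notin A$, let $p_s$ be $2(1+\delta)y_s$ rounded down to a multiple of $1/q$. Let $G=\{s\notin A:p_s>0\}$. Whenever $2y(C)\ge1$ we have

$$p(C)\ge2(1+\delta)y(C)-\delta\ge2y(C),$$

so (10) still implies (11). By Lemma 5, a cheapest valid splitting satisfies $f(A\cup S)\le(4+\varepsilon)\sum_sf_sy_s$.

We find such a splitting by dynamic programming. Rounding all offsets down to multiples of $1/q$ preserves validity, because the segment lengths and the bound 1 are multiples of $1/q$. A state consists of a stage $k$ and one piece at that stage. Each end of the piece is either an order with an offset or an end of the layout, so there are $O(T^3q^2)$ states.

The value of a state is the least cost of the later cuts needed inside its piece. It is infinite if the piece is longer than 1, and otherwise it is zero at the last stage. At earlier stages we take the best of two kinds of move. We may leave the next order $s$ uncut and pass to stage $k+1$. If $s$ falls inside the piece, we may instead pay $f_s$, choose an offset, and add the values of the two resulting pieces at stage $k+1$. Once $S$ is known, a transportation problem gives the assignment.

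Finally, we need not solve (LS-P). Given a point that satisfies (1) and $0\le x,y\le1$, the analysis uses only the $O(T^2)$ linear inequalities (12), one for each interval. These can be computed from the point, and any that is violated separates it from (LS-P). As in [4] and [8], the ellipsoid method therefore finds, in polynomial time, a point that satisfies its own inequalities (12) and costs no more than the optimum of (LS-P). Rounding this point gives the guarantee. □
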